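\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bdry}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Local ranges of subdifferentials:\\ a characterization for all bounded planar domains}
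\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The range of a maximally monotone operator on $\RR^n$ is nearly convex. The image of an open convex set, which we call a local range, need not be. We determine which bounded planar domains are local ranges of subdifferentials of convex functions, with no regularity assumption on the domain, the function or the convex set. The criterion is that some open convex set containing the domain has a ruling by half-lines which never enter the domain and form no vortex. Every such domain is also the image of an open convex set under a smooth gradient diffeomorphism. The local ranges of maximally monotone operators form a strictly larger class in every dimension $n\ge2$.
\end{abstract}

\section{Introduction}

Minty \cite{Minty} proved in 1961 that a maximally monotone operator on $\RR^n$ has a nearly convex range. Moffat, Moursi and Wang \cite[Section 8]{MMW} asked which sets occur as ranges, and what distinguishes the ranges of subdifferentials from those of general maximally monotone operators. They also observed that Minty's theorem has no local version: the projector onto the unit disc maps an open convex set onto a circular arc \cite[Remark 2.18]{MMW}. We study both questions for \emph{local ranges}, that is, for images of open convex sets. The problem is to find the property that replaces near convexity.

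These sets arise in two other subjects. The first is optimal transport, where the transport map is the gradient of a convex function \cite{Brenier,McCann}. It can be a diffeomorphism from a convex source onto a given target only if that target is a local range of a subdifferential. Caffarelli's regularity theorem \cite{Caffarelli} assumes a convex target. For uniform densities on $C^3$ planar domains, Chodosh, Jain, Lindsey, Panchev and Rubinstein \cite{CJLPR} proved that the map from a convex source is discontinuous if a boundary arc of the target has total curvature less than $-\pi$. See \cite{MR} for recent work on discontinuities.

The second is the theory of univalent functions. Kaplan's close-to-convex domains \cite{Kaplan} are the images of convex domains under holomorphic maps whose derivative has positive real part, and such maps are monotone. Lewandowski \cite{Lew} identified them with the linearly accessible domains of Biernacki \cite{Bier}, whose complement is a union of noncrossing half-lines. A short argument then shows that, among bounded planar domains, these are exactly the local ranges of maximally monotone operators (Proposition~\ref{p:mon}).

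Our main result, Theorem~\ref{t:main}, is the counterpart of Lewandowski's theorem for subdifferentials. A bounded planar domain is a local range of a subdifferential exactly when some open convex set containing it has a ruling by half-lines that never enter the domain and form no vortex (Definition~\ref{d:ruling}). Thus the half-lines must now fill the domain itself, and not merely its complement. The boundary is arbitrary, and no transversality is assumed. The criterion involves only incidence and orientation, yet it produces a smooth convex potential. Since any smooth positive density can be pulled back by its gradient, the theorem also identifies the bounded planar targets onto which the monotone transport map is a diffeomorphism for some convex source and some densities. As in Lewandowski's theorem, the convex source is not prescribed and may be unbounded.

Two classical ideas enter the proof. We build convex functions from networks of strings in equilibrium, following Airy and Maxwell \cite{Maxwell,ABCW}. The vortex obstruction is a continuous relative of Edelsbrunner's acyclicity theorem for projected convex polytopes \cite{Edel}.

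Section~\ref{s:pre} fixes terminology and recalls known facts. Section~\ref{s:char} states the characterizations and proves necessity. Sections~\ref{s:rul} and~\ref{s:web} develop the tools for sufficiency, which is proved in Section~\ref{s:con}. Section~\ref{s:ex} shows that the vortex condition cannot be dropped, and that the two classes of local ranges differ for every $n\geq2$. Section~\ref{s:open} lists open problems.

\section{Preliminaries}\label{s:pre}

\subsection{Notation and terminology}

A \emph{domain} is a nonempty open connected set. We write $\SP$ for the unit circle, $R(z,e):=z+\RR_+e$ for a half-line, and $\det(a,b):=a_1b_2-a_2b_1$. Two half-lines \emph{cross} if they are not parallel and meet at a point which is the origin of neither. The convex cone generated by $E$ is $\cone E$, the indicator function is $\iota_E$, and the normal cone operator is $N_E$.

\begin{definition}[local range]
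A \emph{local range} of $A:\RR^n\To\RR^n$ is a set $A(C)=\bigcup_{x\in C}Ax$, where $C$ is open and convex.
\end{definition}

\begin{definition}[ruling]\label{d:ruling}
Let $G\subseteq\RR^2$ be open and convex. A \emph{ruling} of $G$ is a map $\nu:G\To\SP$ with nonempty values and with closed graph in $G\times\SP$, such that
\begin{equation}\label{e:ruling}
e\in\nu(z),\ t>0\quad\Longrightarrow\quad z+te\in G\ \text{ and }\ \nu(z+te)=\{e\}.
\end{equation}
The vectors $e\in\nu(z)$ are the \emph{directions} at $z$, and the half-lines $R(z,e)$ are the \emph{rays} from $z$.
\begin{enumerate}
\item The ruling is \emph{adapted} to $\Omega\subseteq G$ if no ray from a point outside $\Omega$ meets $\Omega$.
\item A point $z\in G$ is a \emph{vortex} if $\nu(z)\neq\SP$ and the numbers $\det(w-z,e)$, for $w$ in some neighbourhood of $z$ and $e\in\nu(w)$, are all nonnegative or all nonpositive.
\end{enumerate}
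\end{definition}

\begin{example}
If $\nu(z)=\SP$ for some $z$, then $\nu$ is the \emph{radial} ruling of $\RR^2$. It has no vortex, and it is adapted to every domain that is star-shaped about $z$. If the vertical sections of a domain $\Omega$ are intervals, then $\Omega$ contains the graph of a continuous function on its projection $I$. The vertical half-lines issuing from this graph form an adapted ruling of $I\times\RR$ without vortex.
\end{example}

\subsection{Auxiliary results}

\begin{fact}\label{f:std}
Let $A$ be maximally monotone on $\RR^n$, and let $g$ be proper, lower semicontinuous and convex.
\begin{enumerate}
\item $\ran A$ is nearly convex. In particular, its interior is convex \emph{\cite[Theorem 12.41]{RW}}.
\item If $C$ is open, convex and meets $\dom A$, then $A+N_{\cl C}$ is maximally monotone \emph{\cite[Corollary 12.44]{RW}}.
\item $A$ is not locally bounded at any boundary point of $\cl\dom A$ \emph{\cite[Corollary 12.38]{RW}}.
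\item $z\in\inte\dom g^*$ if and only if $g-\scal z\cdot$ has bounded sublevel sets, if and only if its set of minimizers $\partial g^*(z)$ is nonempty and bounded \emph{\cite[Theorems 23.4 and 27.1]{Rock}}.
\end{enumerate}
\end{fact}

The next fact is the usual intermediate value theorem for set-valued maps.

\begin{fact}\label{f:ivt}
An upper semicontinuous map with nonempty compact convex values sends connected sets onto connected sets.
\end{fact}

\begin{fact}[Lewandowski \cite{Lew}]\label{f:lew}
Let $\Omega\subseteq\mathbb C$ be a bounded domain whose complement is a union of half-lines, no two of which cross. Then $\Omega=F(C)$ for a convex domain $C$ and a holomorphic map $F$ with $\operatorname{Re}F'>0$.
\end{fact}

The usual formulation also forbids overlapping collinear half-lines, but these can be merged.

\begin{fact}[Greene--Wu \cite{GW}]\label{f:gw}
Let $u$ be locally strongly convex on an open set $\Omega\subseteq\RR^n$, and let $\eta>0$ be continuous on $\Omega$. Then some $\tilde u\in C^\infty(\Omega)$ with positive definite Hessian satisfies $|\tilde u-u|<\eta$.
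\end{fact}

\section{Characterizations of local ranges}\label{s:char}

\begin{theorem}\label{t:main}
Let $\Omega\subseteq\RR^2$ be a bounded domain. Then the following are equivalent:
\begin{enumerate}
\item $\Omega=\partial f(C)$ for some proper lower semicontinuous convex function $f$ and some open convex set $C$.
\item The same holds with $f$ of class $C^\infty$ on $C$ and $\nabla^2f$ positive definite there. In this case $\nabla f:C\to\Omega$ is a diffeomorphism.
\item Some open convex set $G\supseteq\Omega$ has a ruling which is adapted to $\Omega$ and has no vortex.
\end{enumerate}
\end{theorem}

For comparison we first treat general monotone operators. The substantial half of the next statement is Lewandowski's.

\begin{proposition}\label{p:mon}
A bounded domain $\Omega\subseteq\RR^2$ is a local range of a maximally monotone operator if and only if its complement is a union of half-lines, no two of which cross.
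\end{proposition}

\begin{proof}
The map $F$ in Fact~\ref{f:lew} is continuous and monotone on the open set $C$. Hence every maximally monotone extension agrees with $F$ on $C$.

Conversely, let $\Omega=A(C)$ and $B:=A+N_{\cl C}$. By Fact~\ref{f:std}, the set $G:=\inte\ran B\supseteq\Omega$ is convex. Its complement is covered by the outer normal half-lines of $\cl G$, which do not cross. Fix one outer unit normal at each point of $\bd C$. For $y\in G\setminus\Omega$ choose $x\in B^{-1}y$. Then $x\in\bd C$; let $e$ be its normal. Since $R(y,e)\subseteq Bx$, this half-line lies in $G$, and by monotonicity it misses $A(C)$.

Suppose that two such half-lines cross, say $y+te=y'+t'e'$ with $t,t'>0$. We have $\scal{y-y'}{x-x'}\ge0$ and $\scal e{x-x'}\ge0\ge\scal{e'}{x-x'}$. Hence $x-x'$ is orthogonal to both $e$ and $e'$. Thus $x=x'$ and $e=e'$, a contradiction.
\end{proof}

In Theorem~\ref{t:main}, (ii)$\Rightarrow$(i) is trivial. We now prove (i)$\Rightarrow$(iii). The first step works in every dimension.

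\begin{lemma}\label{l:m}
Let $\Omega=\partial f(C)\subseteq\RR^n$ be nonempty, open and bounded, where $f$ is proper, lower semicontinuous and convex, and $C\neq\RR^n$ is open and convex. Put $g:=f+\iota_{\cl C}$ and $G:=\inte\dom g^*$. For $z\in G$, let $m(z)$ be the set of minimizers of $g-\scal z\cdot$ over $\bd C$. Then $g$ is Lipschitz on $\cl C$, and $\Omega\subseteq G$. The map $m$ is monotone and locally bounded, with nonempty values and closed graph. If $x\in m(z)$, if $e\in N_{\cl C}(x)$ is a unit vector, and if $t>0$, then $z+te\in G$ and
\begin{gather}
m(z+te)=\{x'\in m(z)\mid\scal e{x'-x}=0\},\label{e:m}\\
z\notin\Omega\ \Longrightarrow\ z+te\notin\Omega.\label{e:out}
\end{gather}
\end{lemma}

\begin{proof}
By Fact~\ref{f:std}(iii) and connectedness, $C\subseteq\inte\dom f$. The subgradients on $C$ are bounded, so $g$ is Lipschitz on $\cl C$. The open set $\Omega=\partial g(C)$ lies in $\dom g^*$, hence in $G$. The sublevel sets of $g-\scal z\cdot$ are bounded, locally uniformly in $z\in G$, and the stated properties of $m$ follow.

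Replacing $z$ by $z+te$ adds, up to a constant, the function $t\scal e{x-\cdot}$. This function is nonnegative on $\cl C$ and vanishes at $x$, which gives $z+te\in G$ and \eqref{e:m}. If $z\notin\Omega$, then $\partial g^*(z)$ misses $C$ and therefore equals $m(z)$. The same observation then gives $\partial g^*(z+te)\subseteq\partial g^*(z)$, which proves \eqref{e:out}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, (i)$\Rightarrow$(iii)]
If $C=\RR^2$, then $\Omega$ is convex and a radial ruling will do. Otherwise we use Lemma~\ref{l:m} and write $N:=N_{\cl C}$.

\emph{Step 1: the directions.} Call $x\in\bd C$ a corner if $N(x)$ has nonempty interior. Let $x$ be a corner with $Q_x:=m^{-1}(x)\ne\varnothing$, and let $\tau_1,\tau_2$ be the unit vectors generating the tangent cone at $x$. Since $g$ is Lipschitz, we may define a point $c_x$ by
\[
\scal{c_x}{\tau_j}=\sup_{w\in Q_x}\scal w{\tau_j}\qquad(j=1,2).
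\]
Then $Q_x\subseteq c_x+N(x)$. Let $\Gamma(z)$ consist of the pairs $(x,e)$ such that $x\in m(z)$, $e\in N(x)\cap\SP$, and $z\in R(c_x,e)$ if $x$ is a corner. Let $\nu(z)$ be the set of their second components. It is nonempty.

We need one observation. Let $x\in m(z)$ be a corner, and let $e$ be the unit vector in $N(x)$ orthogonal to $\tau_j$. Then
\begin{equation}\label{e:side}
z_k\to z,\quad x_k\in m(z_k)\setminus\{x\},\quad \frac{x_k-x}{\|x_k-x\|}\to\tau_j
\quad\Longrightarrow\quad z\in R(c_x,e).
\end{equation}
Indeed, $\scal{z_k-w}{x_k-x}\ge0$ for all $w\in Q_x$, whence $\scal{z-c_x}{\tau_j}=0$.

\emph{Step 2: $\nu$ is an adapted ruling.} Let $(x_k,e_k)\in\Gamma(z_k)$ and $(z_k,x_k,e_k)\to(z,x,e)$ with $z\in G$. Then $(x,e)\in\Gamma(z)$. This is immediate unless $x$ is a corner and $x_k\ne x$ eventually, and in that case it follows from \eqref{e:side}. So $\nu$ has closed graph.

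Now let $(x,e)\in\Gamma(z)$, $t>0$ and $(x',e')\in\Gamma(z+te)$. By \eqref{e:m}, $x'\in m(z)$ and $e\in N(x')$. If $x'$ is not a corner, then $e'=e$. If it is a corner, then $z\in R(c_{x'},e)$: by definition when $x'=x$, and otherwise by \eqref{e:side} with the constant sequence $(z,x)$. Again $e'=e$. This proves \eqref{e:ruling}, and $\nu$ is adapted by \eqref{e:out}.

\emph{Step 3: there is no vortex.} Suppose there is one. After a translation and an orthogonal change of coordinates, it is the origin, $\det(w,e)\ge0$ for $w$ near $0$ and $e\in\nu(w)$, and $\nu(0)$ contains $(1,0)$ but no direction with argument in some interval $\left]0,\alpha\right[$, where $0<\alpha<\pi$.

Fix a small $r>0$. For small $s\ge0$ put $w_s:=(r,s)$ and choose $(x_s,e_s)\in\Gamma(w_s)$. Then $e_s\to e_0=(1,0)$ as $s\to0$, the slope of $e_s$ is at least $s/r$, and $x_0\in m(0)$ by \eqref{e:m}. Let $s<s'$ and $\Delta:=x_{s'}-x_s$. Monotonicity gives $\Delta_2\ge0$, and $\scal{e_s}\Delta\le0$ gives $r\Delta_1\le-s\Delta_2$. Therefore
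\[
g(x_{s'})-g(x_s)\le\scal{w_{s'}}\Delta\le(s'-s)\Delta_2 .
\]
Summing over partitions of $[0,s]$ with mesh tending to zero, we get $g(x_s)\le g(x_0)$. Thus $x_s\in m(0)$.

For small $s>0$ we have $e_s\notin\nu(0)$. Hence $x_s$ is a corner and $c:=c_{x_s}\ne0$. The vector $e':=-c/\|c\|$ lies in $\nu(0)\cap N(x_s)$. Since $w_s-c\in\RR_+e_s$, it satisfies $\det(w_s,e')\ge0$, so $\alpha\le\arg e'\le\arg e_s+\pi$. The pointed cone $N(x_s)$ therefore contains the direction with argument $\alpha/2$ in its interior. Only one boundary point has this property, so $x_s$ and $c$ do not depend on $s$. Letting $s\to0$ gives $e_0\in N(x_s)$ and $w_0\in R(c,e_0)$. Thus $e'=\pm e_0$, and $\det(w_s,e')\ge0$ forces $e'=-e_0$. This is impossible, because $N(x_s)$ is pointed.
\end{proof}

\section{Basic properties of rulings}\label{s:rul}

In Sections~\ref{s:rul}--\ref{s:con}, $\Omega$ is a bounded planar domain and $\nu$ is a ruling of $G\supseteq\Omega$ adapted to $\Omega$.

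A point $z\in G$ is a \emph{centre} if $0\in\conv\nu(z)$. Near any other point $z$, all directions satisfy $\scal de\ge c$ for some $d\in\SP$ and $c>0$. For such $z$ we define the \emph{wedge}
\[
W(z):=z+\cone\nu(z).
\]
Its two sides are rays from $z$, and they may coincide. A line $\ell$ meeting $G$ is a \emph{line of the ruling} if every point of $\ell\cap G$ has a direction parallel to $\ell$.

We often use two consequences of \eqref{e:ruling}. A ray that starts off a line of the ruling never meets that line. If $y$ has at least two directions, then a ray that starts off the rays from $y$ never meets them.

\begin{lemma}\label{l:order}
On the set of non-centres, write $p\preceq z$ if $z\in W(p)$. This is a closed partial order. Every non-centre $p$ is a limit of points $q\ne p$ with $q\preceq p$.
\end{lemma}

\begin{proof}
If $z\in W(p)$, the rays from $z$ stay in $W(p)$. So $z$ is not a centre and $W(z)\subseteq W(p)$. This gives transitivity, and antisymmetry because $\cone\nu(p)$ is pointed. Closedness follows from that of $\nu$ and the local bound $\scal de\ge c$.

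For the last claim take $p=0$ and $d=(0,1)$, and fix a small $t>0$. For $|s|\le t/c$, the wedge $W(s,-t)$ meets the horizontal axis in a compact subinterval of $[s-t/c,s+t/c]$, which depends upper semicontinuously on $s$. By Fact~\ref{f:ivt}, one of these intervals contains $0$.
\end{proof}

Call an open convex subset of $G$ \emph{invariant} if it contains all rays from its points. Consider the interior of the intersection of all invariant sets containing $\Omega$. It is invariant, since a direction at one of its points is a recession direction of each of these sets. Restricting $\nu$ to it creates no vortex. \emph{From now on we assume that no invariant proper subset of $G$ contains $\Omega$}, and we put $X:=G\setminus\Omega$.

\begin{lemma}\label{l:min}
\begin{enumerate}
\item Every line of the ruling meets $\Omega$. It is the union of two opposite rays from one centre.
\item If $y\in X$, then $y$ is not a centre and $W(y)\subseteq X$.
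\end{enumerate}
\end{lemma}

\begin{proof}
(i): If a line $\ell$ of the ruling missed $\Omega$, the part of $G$ on one side of $\ell$ would be a smaller invariant set containing $\Omega$. We use the second assertion only for lines contained in $G$, and it is to be read with this restriction; a line that leaves $G$ may carry a single direction. So let $\ell\subseteq G$ be parallel to $e\in\SP$. The closed sets $\{z\in\ell\mid\pm e\in\nu(z)\}$ cover $\ell$. Neither is all of $\ell$, since $\Omega$ is bounded and no ray enters it. Hence they meet.

(ii): This is clear if $y$ has only one direction. Otherwise $\Omega$ lies in an open sector between two consecutive rays from $y$. If its angle were at most $\pi$, its intersection with $G$ would be a smaller invariant set. So the angle exceeds $\pi$, and $W(y)$ is the complement of the sector.
\end{proof}

For a non-centre $z\in\Omega$ put $P(z):=\{p\mid p\preceq z\}$. Lemma~\ref{l:min}(ii) shows that $P(z)\subseteq\Omega$. The next lemma is an induction principle along $P(z)$. It allows us to avoid any analysis of $\bd\Omega$.

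\begin{lemma}[descent]\label{l:desc}
Let $B\subseteq G$ be open, and let $T\subseteq\Omega$ satisfy
\begin{equation}\label{e:sat}
e\in\nu(w),\ t>0,\ [w-te,w]\subseteq B\cap\Omega,\ w-te\in\inte T\quad\Longrightarrow\quad w\in T.
\end{equation}
Let $z\in B\cap\Omega$ be a non-centre. If the closure of $F:=(P(z)\cap B)\setminus\inte T$ lies in $B$ and contains no centre, then $z\in\inte T$.
\end{lemma}

\begin{proof}
Otherwise $F$ is nonempty. It is compact by Lemma~\ref{l:order}, so by Zorn's lemma it has a minimal element $p$. Choose an open disc $D\subseteq B\cap\Omega$ about $p$ on which all directions satisfy $\scal de\ge c>0$. Take $q\preceq p$ with $q\ne p$ and $q$ very close to $p$. By minimality, $q\in\inte T$.

Consider a point $q+te\in D$ with $e\in\nu(q)$ and $t>0$. If $w$ is close to it and $e'\in\nu(w)$, then $e'$ is close to $e$ and $w-te'$ is close to $q$. Hence $w\in T$. This shows that the sides of $W(q)$, within $D$, lie in $\inte T$. In particular, $p\in\inte W(q)$.

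Now let $w$ be close to $p$ and $e\in\nu(w)$. The half-line $R(w,-e)$ reaches a side of $W(q)$ within distance $\|w-q\|/c$, hence inside $D$. By \eqref{e:sat}, $w\in T$. So $p\in\inte T$, a contradiction.
\end{proof}

\section{Webs and convex functions}\label{s:web}

A vector $e\in\SP$ is an \emph{exit} at $z\in\Omega$ if the first point $y$ of $R(z,e)$ outside $\Omega$ lies in $G$ and satisfies $\nu(y)=\{e\}$. Every direction at $z$ is an exit.

\begin{definition}[web]
An \emph{edge} is either a half-line $R(z,e)$, where $e$ is an exit at $z\in\Omega$, or a segment $[z,z']$ with $\left[z,z'\right[\subseteq\Omega$ and $z'\in\Omega\cup\bd G$. A \emph{web} is a family of edges with positive weights which is locally finite in $G$. An edge pulls each of its endpoints by its weight times the unit vector pointing into the edge. The \emph{load} of a web is the function on $\Omega$ giving the total pull at each point. The web is \emph{balanced} if its load is zero.
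\end{definition}

For $z\in\Omega$, let $K(z)$ be the set of vectors $v$ such that some web has load $v$ at $z$ and zero elsewhere. It is a convex cone containing all exits at $z$. Adding one segment to a web shows that
\begin{equation}\label{e:back}
[z,z']\subseteq\Omega,\quad z'-z\in K(z')\quad\Longrightarrow\quad z'-z\in K(z).
\end{equation}
Put
\[
T_0:=\{z\in\Omega\mid K(z)=\RR^2\},\qquad S:=\inte T_0 .
\]
The set $T_0$ satisfies \eqref{e:sat} with $B=G$. Indeed, in that situation $K(w)$ contains $e$, and by \eqref{e:back} it contains a neighbourhood of $-te$.

\begin{definition}
A convex function $u:G\to\RR$ is \emph{admissible} if, for all $y\in X$ and $e\in\nu(y)$, the function $t\mapsto u(y+te)$ is affine on $\RR_+$ and has a two-sided derivative at $0$. A \emph{barrier} is an admissible function that tends to $+\infty$ at every point of $\cl\Omega\cap\bd G$.
\end{definition}

Locally uniformly convergent series of admissible functions are admissible, because their one-sided derivatives add. Our goal is to show that $S=\Omega$ and that a barrier exists. The link between webs and convex functions is the classical stress function.

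\begin{lemma}\label{l:airy}
Every balanced web has an associated admissible function $u$ with the following properties. It is locally affine off the edges. At each point of $G$ on an edge, $\partial u$ contains a nondegenerate segment orthogonal to that edge.
\end{lemma}

\begin{proof}
Give an edge with weight $\omega$ and unit tangent $e$ the matrix measure $\omega\,e\otimes e\,ds$. Balance says that the sum of these measures is divergence free in $G$. As $G$ is convex, the sum of the measures $\omega\,e^\perp\otimes e^\perp\,ds$ is therefore the Hessian of a distribution $u$. This Hessian is positive semidefinite, so $u$ is a convex function. It is locally affine off the edges, and its gradient jumps by the total weight times $e^\perp$ across an edge. The claim about $\partial u$ follows from closedness of its graph.

Let $y\in X$ and $e\in\nu(y)$. An edge meeting $R(y,e)\subseteq X$ must be a half-line with direction $e$. Its origin lies in $\Omega$, hence strictly behind $y$. So near $R(y,e)$ the function $u$ is affine, up to a multiple of $|\scal{e^\perp}{\cdot-y}|$. Thus $u$ is admissible.
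\end{proof}

The next two lemmas produce points of $S$.

\begin{lemma}\label{l:hub}
Suppose that $\conv\{q_1,\dots,q_m\}\subseteq\Omega$ has interior $H$, that $w\in H$, and that $q_j-w\in K(q_j)$ for all $j$. If $\det(p-w,v)$ takes both signs for $p\in H$ and $v\in K(p)$, then $H\subseteq S$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the convex cone of finitely supported loads of webs, and let $\mathcal L_0:=\mathcal L\cap(-\mathcal L)$. Let $\lambda(p,q)\in\mathcal L$ be the load of the segment $[p,q]$ with weight $\|p-q\|$. Write $p\in H$ as a convex combination $\sum\beta_jq_j$ with all $\beta_j>0$. Then
\[
\sum_{i<j}\beta_i\beta_j\,\lambda(q_i,q_j)=\sum_j\beta_j\,\lambda(p,q_j),
\]
since both sides have the value $\beta_j(p-q_j)$ at $q_j$ and vanish elsewhere. For $p=w$, the negative of this load lies in $\mathcal L$ by assumption. Hence every $\lambda(q_i,q_j)$ lies in $\mathcal L_0$. The identity for general $p$ then shows that every $\lambda(p,q_j)$ lies in $\mathcal L_0$.

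Modulo $\mathcal L_0$, a finitely supported load on $H\cup\{q_1,\dots,q_m\}$ can therefore be moved to three noncollinear points $q_j$. Its class is thus determined by its total force and its total moment about $w$. Among such loads, those in $\mathcal L$ realize the forces $q_j-w$ with zero moment, and these forces positively span $\RR^2$. They also realize moments of both signs. So $\mathcal L$ meets every class, and hence contains all such loads.
\end{proof}

Call an interval $J\subseteq\RR$ a \emph{corridor} if each vertical line over $J$ meets $\Omega$ in a nonempty interval, at whose points both $(0,1)$ and $(0,-1)$ are exits. A vector is \emph{rightward} if its first coordinate is positive. If $z\in\Omega$ lies over a corridor and $K(z)$ contains one rightward vector, then it contains all of them.

\begin{lemma}\label{l:cor}
Let $z\in\Omega$ lie over a corridor $J$. Then $K(z)$ contains all rightward vectors in each of the following cases:
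\begin{enumerate}
\item $K(z')$ contains a rightward vector for some $z'\in\Omega$ over $J$ with $z_1'>z_1$.
\item The vertical line over $\sup J$ misses $G$.
\end{enumerate}
The same holds with left and right interchanged.
\end{lemma}

\begin{proof}
The set $\Omega$ is open and has convex sections over $J$. So it contains the graph of a continuous, locally piecewise linear function on $J$ which passes through $z$, and through $z'$ in case (i). In case (i), apply \eqref{e:back} to successive segments of this graph. In case (ii), weight each segment to the right of $z$ so that its horizontal pull is $1$, and balance the vertices other than $z$ by vertical exits. This family is locally finite in $G$.
\end{proof}

\section{Construction of the convex function}\label{s:con}

\subsection{Rulings with a centre}

\begin{proposition}\label{p:centre}
Suppose that $\nu$ has a centre, has no vortex, and is not radial. Then $S=\Omega$ and there is a barrier.
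\end{proposition}

\begin{proof}
Let $z$ be a centre. It lies in $\Omega$ by Lemma~\ref{l:min}. We first show that $z\in S$.

If $0\in\inte\conv\nu(z)$, choose $e_1,\dots,e_m\in\nu(z)$ that positively span $\RR^2$. Since $z$ is not a vortex, Lemma~\ref{l:hub} applies with $w=z$ and $q_j=z+\eps e_j$.

Otherwise $\nu(z)$ contains two opposite vectors, which we take to be vertical. Then $G=I\times\RR$ for an open interval $I$. Let $J\subseteq I$ be the set of abscissae of the vertical lines of the ruling. It is closed in $I$. A ray starting between two such lines, or between one of them and a boundary line of $G$, must be vertical. So $J$ is an interval, and it extends to every finite endpoint of $I$. By Lemma~\ref{l:min}(i), $J$ is a bounded corridor, and each line over $J$ contains exactly one centre.

Suppose that $c_+:=\sup J$ belongs to $J$, and let $z_+$ be the centre over $c_+$. To the right of $c_+$, all directions have nonnegative first coordinate, and so there is no centre there. The only directions at $z_+\pm(0,\rho)$ are $\pm(0,1)$. Apply Fact~\ref{f:ivt} to the second coordinate of $\conv\nu$ on a slightly shifted copy of the segment joining these two points. We obtain:
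\begin{equation}\label{e:supply}
\text{there are points $q$ arbitrarily near $z_+$ with $q_1>c_+$ and $(1,0)\in\cone\nu(q)$.}
\end{equation}
The mirror statement holds at $\inf J$.

\emph{Case 1: $J$ is not a singleton.} Every point of $\Omega$ over $\inte J$ lies in $S$. To see this, apply Lemma~\ref{l:cor}(ii) at an end not belonging to $J$. At an end belonging to $J$, apply \eqref{e:supply}, \eqref{e:back} and Lemma~\ref{l:cor}(i). It remains to treat a centre over an endpoint, say $z=z_+$. Fix a small $\rho>0$, take $q$ from \eqref{e:supply} much closer to $z$, and put $w:=(c_+,q_2)$. Use Lemma~\ref{l:hub} with the four points $q$, $w-(\eps,0)$ and $z\pm(0,\rho)$. The set $H$ contains $z$. It also contains points of $S$, which supply both signs. So $z\in S$.

\emph{Case 2: $J$ is a singleton.} Take $z=0$. Let $D$ be an open disc about $0$ with radius $\rho$ and closure in $\Omega$, and let $D_+$ and $D_-$ be its open right and left halves. Put $w_t:=(0,t)$ for $|t|<\rho$. Say that $t$ is \emph{reached} from $D_\pm$ if $q-w_t\in\cone\nu(q)$ for some $q\in D_\pm$. By Fact~\ref{f:ivt}, this happens whenever the numbers
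\[
\det(q-w_t,v),\qquad q\in D_\pm,\ v\in\conv\nu(q),
\]
include zero or take both signs.

Let $M_\pm$ be the set of numbers $\det(q,e)$ with $q\in D_\pm$ and $e\in\nu(q)$. For $t\neq0$, the points $q$ in \eqref{e:supply} give $\det(q-w_t,(1,0))=t-q_2$ the sign of $t$. So if $M_+$ contains a negative number, then every small $t>0$ is reached from $D_+$. If $M_+$ contains a positive number, then every small $t<0$ is reached from $D_+$. For $D_-$ the signs are reversed.

Since $0$ is not a vortex, $M_+\cup M_-$ contains both signs. This leaves two possibilities:
\begin{itemize}
\item[(a)] $M_+$ and $M_-$ contain numbers of opposite signs. Then all $t$ in some open interval are reached from both sides. Fix one such $t$.
\item[(b)] One of $M_\pm$ contains both signs and the other is $\{0\}$. Then $t=0$ is reached from both sides.
\end{itemize}
Apply Lemma~\ref{l:hub} with $w=w_t$, with the two points from which $t$ is reached, and with $(0,\pm\rho)$. Here $0\in H$. In (a), both signs are supplied by the rightward vectors in $K(w_{t\pm\eps})$. In (b), they are supplied by the absence of a vortex. So $z\in S$.

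We have shown that all centres lie in $S$. Now let $z\in\Omega$ be a non-centre. Then $\cl P(z)\subseteq G$. This is clear if $G=\RR^2$. Otherwise $G=I\times\RR$ as above, and $P(z)$ lies either in the vertical line through $z$ or in a closed half-plane contained in $G$. Lemma~\ref{l:desc} with $T=T_0$ and $B=G$ gives $z\in S$.

If $G=\RR^2$, then $0$ is a barrier. Otherwise take $y\mapsto\varphi(y_1)$, where $\varphi$ is convex on $I$, vanishes near $I\setminus\inte J$, and tends to $+\infty$ at the finite endpoints of $I$.
\end{proof}

\subsection{Rulings without a centre}

\begin{proposition}\label{p:nocentre}
Suppose that $\nu$ has no centre. Then $S=\Omega$ and there is a barrier.
\end{proposition}

\begin{proof}
We have $G\ne\RR^2$, since otherwise Lemma~\ref{l:desc} would apply with $T=\varnothing$. Put $\delta:=\dist(\cdot,\bd G)$. For $a\in X$, choose an open disc $B_a$ about $a$ with radius $r_a\le\delta(a)/2$, such that every direction $e$ at a point of $B_a$ satisfies
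\[
\dist(e,\nu(a))\le\delta(a)\qquad\text{and}\qquad\scal{d_a}e\ge c_a>0
\]
for a fixed $d_a\in\SP$. Let $U:=\bigcup_{a\in X}B_a$.

\emph{Step 1: if $w_k\in U$ and $w_k\to b\in\bd G$, then the rays from $w_k$ eventually miss any given compact subset of $G$.}
Suppose not, and let $w_k\in B_{a_k}$. Then $\delta(a_k)\to0$. Along a subsequence, rays from $a_k$ converge to a half-line $R(b,e)$ meeting $G$. Its line is a line of the ruling that misses $\Omega$, contrary to Lemma~\ref{l:min}(i).

\emph{Step 2: an exceptional case.}
Suppose that $G$ is a half-plane, say $\{y_1>0\}$, and that some vertical line contains both an upward and a downward ray. A nonvertical ray starting to the left of this line must meet the compact segment between their origins. By Step 1, there is $c>0$ such that all directions at points of $\bd\Omega$ with $0<y_1\le c$ are vertical. Minimality of $G$ gives $\inf_\Omega y_1=0$. So for small $c$ the interval $\left]0,c\right]$ is a corridor, and all points of $X$ over it have only vertical directions.

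The line $y_1=c$ contains no centre, so it is not a line of the ruling. Thus some point of $\Omega$ on it has a rightward direction. Lemma~\ref{l:cor} gives $\Omega\cap\{y_1<c\}\subseteq S$, and then Lemma~\ref{l:desc} gives $S=\Omega$. A barrier is $\varphi(y_1)$, where $\varphi$ is convex, vanishes on $\left[c,\infty\right[$, and tends to $+\infty$ at $0$.

We exclude this case from now on. All directions are recession directions of $G$, and $\nu$ is constant if $G$ is a strip. Hence one of the following holds:
\begin{itemize}
\item[(A)] All directions lie in one closed pointed convex cone.
\item[(B)] $G$ is a half-plane, and no two opposite directions occur on any line $\{\delta=t\}$.
\end{itemize}

\emph{Step 3: cables.}
A \emph{cable} is a polygonal path $w_0,w_1,\dots$ in $\Omega$, possibly ending on $\bd G$, together with positive multiples $v_k$ of $w_{k+1}-w_k$ such that
\[
v_k=v_{k-1}-\lambda_ke_k,\qquad\lambda_k\ge0,\quad e_k\in\nu(w_k).
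\]
Give its segments the weights $\|v_k\|$ and the rays $R(w_k,e_k)$ the weights $\lambda_k$. If this family is locally finite, it is a web with load $v_0$ at $w_0$ and zero elsewhere. An \emph{$\eps$-turn} is a vertex at which $v_k/\|v_k\|$ is within $\eps$ of $-e_k$. We can make one at any point by taking $\lambda_k$ large.

Let $B_a'$ be the open disc about $a$ with radius $r_a':=c_ar_a/5$, and put
\[
V_a:=\{w\in B_a\cap\Omega\mid\scal{d_a}{w-a}<-2r_a'\}.
\]
We claim that a cable arriving at $z\in B_a'\cap\Omega$ can be continued inside $B_a$, by finitely many $\eps$-turns, until it reaches $V_a$. Let $T\supseteq V_a$ be the set of points of $B_a\cap\Omega$ from which this is possible for every incoming vector $v_{k-1}$. Taking $\lambda_k$ large shows that $T$ satisfies \eqref{e:sat} with $B=B_a$. Every $p\in(P(z)\cap B_a)\setminus V_a$ satisfies $\|z-p\|\le3r_a'/c_a$, and so $\|p-a\|\le4r_a/5$. The claim now follows from Lemma~\ref{l:desc}. Call such a continuation a \emph{detour}. For $\eps\le c_a/2$, its length lies between $r_a'$ and $4r_a/c_a$.

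Select discs $B_a'$ that cover $X\cap\cl\Omega$ and for which the $B_a$ form a locally finite family in $G$. For this, take finite subcovers of the compact parts on which $2^{j}\le\delta\le2^{j+1}$.

Let $z\in\Omega$, $v\ne0$ and $\eta>0$. Start a cable at $z$ with $v_0=v$ and go straight. If it reaches $\bd G$ before $X$, stop there. If it is about to reach $X$, stop in one of the selected discs $B_a'$, make a detour and one further turn, and go straight again. Repeat this procedure. At the $k$th stage use $\eps_k$-turns, where $\eps_k\le\min\{2^{-k},c_a/2\}$ and
\[
\eps_k\,(4r_a/c_a+\operatorname{diam}\Omega)\le2^{-k}\eta.
\]
Let $h$ be affine and positive on $G$, with $\|\nabla h\|=1$. Then $\scal{\nabla h}e\ge0$ for all directions $e$. Hence
\begin{equation}\label{e:h}
\text{after the first segment, the total increase of $h$ along the cable is at most $\eta$.}
\end{equation}

If the procedure never stops, the cable eventually leaves every compact subset of $G$. Indeed, suppose first that its length is finite. Then it converges. Its limit is not in $G$, because the lengths of the detours are locally bounded below. In case (A) the length is finite, since some linear function eventually decreases along the cable at a uniform rate. In case (B), \eqref{e:h} shows that $\delta$ converges along the cable to some $t\ge0$. If $t=0$ we are done. If $t>0$, the directions at points of $\cl\Omega$ near $\{\delta=t\}$ lie in a closed pointed convex cone, so again the length is finite.

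All turns occur in $U$. By Step 1, the rays of the cable are locally finite as well. Hence $v\in K(z)$, and $S=\Omega$.

\emph{Step 4: a web near a boundary point.}
Let $L\subseteq G$ be compact and convex, with an interior point $z_0\in\Omega$. Let $b\in\cl\Omega\cap\bd G$. We construct a balanced web which misses $L$ and has an edge meeting $\left]b,z_0\right[$ transversally. Choose $h$ as above with $h(b)=0$. Suppose that a cable starts close to $b$, that $\scal{\nabla h}{v_0}\le0$, and that $\eta$ is small. Then its web misses $L$, by \eqref{e:h} and Step 1.

Assume first that $\left]b,z_0\right[$ contains points of $\Omega$ arbitrarily near $b$. From such a point start two cables with opposite initial vectors orthogonal to $\nabla h$. Together they form the required web.

Otherwise $\left]b,p\right]\subseteq X$ for some $p\in\left]b,z_0\right[$. Rays from points of $U$ near $b$ miss $L$ and satisfy $\scal{\nabla h}e\ge0$. So $\det(z_0-b,e)$ is bounded away from zero for their directions $e$. At a point $y\in X$ near $b$, it has the same sign for all $e\in\nu(y)$, since otherwise $z_0\in W(y)\subseteq X$. This sign is therefore locally constant on $X$ near $b$. Moving $p$ towards $b$, we may assume that all directions on $\left]b,p\right]$ point to the right of the line $\ell$ from $b$ to $z_0$.

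Take $e\in\nu(p)$ and let $Q:=G\cap(p+\cone\{b-p,e\})$. The boundary of $Q$ relative to $G$ lies in $X$, and $z_0\notin Q$. So $Q$ misses $\Omega$. Consequently, the points of $\Omega$ near $b$ lie strictly to the left of $\ell$. Join a point of $\left]b,p\right]$ near $b$ to a point of $\Omega$ near $b$ by a segment, and let $y$ be the first point of $\cl\Omega$ on it. The directions at $y$ point to the right. The same holds for a direction $e'$ at a point $z\in\Omega\cap U$ close to $y$. Thus $R(z,e')$ meets $\left]b,z_0\right[$ transversally. This ray, together with a cable from $z$ with $v_0=-e'$, forms the required web.

\emph{Step 5: the barrier.}
Let $u$ be associated with this web by Lemma~\ref{l:airy}. After subtracting an affine function, $u=0$ on $L$, and so $u\ge0$. Since $u$ is not affine on $\left]b,z_0\right]$, it is positive at some point there. A supporting affine function at that point is nonpositive at $z_0$, hence positive at $b$. So $u$ has a positive lower bound near $b$. By compactness, a finite positive combination $u_L$ of such functions vanishes on $L$ and is at least $1$ near $\cl\Omega\cap\bd G$. If $(L_j)$ exhausts $G$, the locally finite sum $\sum_ju_{L_j}$ is a barrier.
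\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, (iii)$\Rightarrow$(ii)]
Take $G$ minimal, as in Section~\ref{s:rul}.

\emph{Step 1: a barrier that is strictly convex on every segment in $\Omega$.}
If $\nu$ is not radial, Propositions~\ref{p:centre} and~\ref{p:nocentre} give $S=\Omega$ and a barrier. Each segment in $\Omega$ with rational endpoints is then an edge of a balanced web, because its two end loads can be cancelled. Let $u_1,u_2,\dots$ be the associated functions, made nonnegative by subtracting affine minorants. Add $\sum\alpha_ku_k$ to the barrier, with $\alpha_k>0$ so small that the series converges locally uniformly. Every segment in $\Omega$ crosses a rational one, so the resulting function $u$ is as required.

If $\nu$ is radial, say about $0$, then $G=\RR^2$ and $\Omega$ is star-shaped about $0$. So $\Omega$ is the union of countably many open ellipses containing $0$, with closures in $\Omega$. Let $\rho_k$ be their gauges. Take $u:=\sum\alpha_k\,\varphi\circ\rho_k$, where $\varphi(t)=t^2$ for $t\le1$ and $\varphi(t)=2t-1$ for $t\ge1$.

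\emph{Step 2: smoothing.}
Let $z\in\Omega$, and let $l$ be a supporting affine function of $u$ at $z$. On the boundary of a small closed disc in $\Omega$ about $z$, we have $u>l+\eps(1+\|\cdot-z\|^2)$ for some $\eps>0$. Inside the disc, replace $u$ by the maximum of these two functions. The result is convex on $G$, and near $z$ it is strongly convex and greater than $u$. A suitable countable convex combination $\hat u$ of $u$ and such functions is locally strongly convex on $\Omega$ and satisfies
\[
0<\hat u-u\le\dist(\cdot,\bd\Omega)^2\quad\text{on }\Omega.
\]
Fact~\ref{f:gw} gives $\tilde u\in C^\infty(\Omega)$ with positive definite Hessian and $|\tilde u-\hat u|<\hat u-u$. Put $\tilde u:=u$ on $X$. Then
\[
u\le\tilde u\le u+2\dist(\cdot,\bd\Omega)^2\quad\text{on }G.
\]
So $\tilde u$ is continuous and has a local supporting affine function at every point of $G$. It is therefore convex, and the same inequalities show that it is a barrier.

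\emph{Step 3: the conjugate.}
Extend $\tilde u$ to a lower semicontinuous convex function equal to $+\infty$ outside $\cl G$. Put $f:=\tilde u^*$ and $C:=\inte\dom f$. We use Fact~\ref{f:std}(iv).

If $z\in\Omega$ and $x=\nabla\tilde u(z)$, then $z$ is the unique minimizer of $\tilde u-\scal x\cdot$. Hence $x\in C$ and $\partial f(x)=\{z\}$. If $y\in X$ and $x\in\partial\tilde u(y)$, then admissibility shows that $\tilde u-\scal x\cdot$ is minimal along a whole ray from $y$. Hence $x\notin C$. Finally, $\tilde u=+\infty$ on $\cl\Omega\cap\bd G$. Altogether,
\[
\Omega\subseteq\partial f(C)\subseteq\Omega\cup(\bd G\setminus\cl\Omega).
\]
By Fact~\ref{f:ivt}, $\partial f(C)$ is connected, so it equals $\Omega$. Thus $\nabla\tilde u:\Omega\to C$ is a smooth bijection with positive definite derivative, and $\nabla f$ is its inverse.
\end{proof}

\section{Examples}\label{s:ex}

The first example shows that the vortex condition in Theorem~\ref{t:main} cannot be omitted.

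\begin{example}\label{ex:vortex}
There is a bounded planar domain which has an adapted ruling of $\RR^2$ and is a local range of a maximally monotone operator, but is not a local range of any convex subdifferential.
\end{example}

\begin{proof}
From each point of the arc $(1-\cos s,\sin s)$, $0\le s\le\pi/2$, draw the half-lines with directions $(\sin s,\cos s)$ and $(0,-1)$. At the endpoint $(1,1)$, add all directions with argument in $[-\pi/2,0]$. Then add the images of these half-lines under $y\mapsto-y$. This closed family covers the plane, and its members meet only at common origins. So it defines a ruling $\nu$. Direct computation gives $\det(w,e)\le0$ for all $w$ and all $e\in\nu(w)$, with strict inequality somewhere.

Let $(z_k)_{k\ge1}$ be distinct points that are dense in the circle $\|z\|=3$. Let $R_k$ be the part of the half-line through $z_k$ on which $\|z\|\ge3-1/k$. Put
\[
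\Omega:=\{z\mid\|z\|<3\}\setminus\textstyle\bigcup_kR_k .
\]
This is a domain, and $\nu$ is adapted to it. By Proposition~\ref{p:mon}, it is a local range of a maximally monotone operator.

Let $\nu'$ be any adapted ruling of an open convex set $G\supseteq\Omega$. Consider a point of $R_k$ in the open disc, other than its origin. The only half-line from this point that misses $\Omega$ runs outward along $R_k$. Hence $\nu'(z_k)=\nu(z_k)$. These directions positively span the plane, so $G=\RR^2$. Closedness and \eqref{e:ruling} give $\nu'=\nu$ on $\{\|z\|>3\}$. Since $\det(w,e)$ is constant along each ray, $0$ is a vortex of $\nu'$. Now apply Theorem~\ref{t:main}.
\end{proof}

\begin{example}\label{ex:n}
For every $n\ge2$, some bounded domain in $\RR^n$ is a local range of a maximally monotone operator but not of any convex subdifferential.
\end{example}

\begin{proof}
By \eqref{e:out}, it suffices to find such a local range, containing $0$, which every half-line from $0$ leaves and then enters again.

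On the closed unit disc of $\mathbb C$, put $\tau(x):=2+\operatorname{Re}x^{50}$ and
\[
F(x):=ix+\tau(x)\exp\big(625(|x|^2-1)\big)\,x .
\]
As $\tau\ge1$ and $\|\nabla\tau\|\le50$, the number $\scal{F'(x)\xi}\xi$ is at least $\exp(625(|x|^2-1))$ times
\[
\|\xi\|^2+1250\scal x\xi^2-50\|\xi\|\,|\scal x\xi|\ \ge\ \tfrac12\|\xi\|^2 .
\]
So $F$ is strongly monotone. Let $\Omega_2$ be the image of the open disc. The points with $|y|\ge1$ have coordinates $y=e^{i\theta}(t+i)$, $t\ge0$, in which $\bd\Omega_2$ is the graph $t=2+\cos50\theta$. Thus $\Omega_2$ contains the closed unit disc and lies in the open disc of radius $4$.

Along a half-line from $0$, the sum $\theta+\arctan(1/t)$ is constant. So on each of the intervals $1<t<2$ and $2<t<3$, the angle $\theta$ varies by at least $\arctan(1/7)>2\pi/50$. The half-line therefore contains an exterior point with $t<2$ and a point of $\Omega_2$ with $t>2$.

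For $n\ge3$, choose a smooth curve $\gamma:[0,4]\to\RR^2$ with three properties: $\gamma=0$ on $[0,1]$; $\|\gamma(2)\|>12$; and every point of norm at most $4$ is within $1/4$ of some $\gamma(t)/t$ with $3\le t<4$. For small $\eps>0$, the map
\[
(x,x')\mapsto\big(F(x)+\gamma(\eps\|x'\|),\ \eps x'\big)
\]
is monotone on $\{|x|<1,\ \|x'\|<4/\eps\}\subseteq\RR^2\times\RR^{n-2}$. Indeed, the quadratic form of its derivative is at least $c\|\xi\|^2-\eps M\|\xi\|\|\xi'\|+\eps\|\xi'\|^2$, where $c,M>0$ do not depend on $\eps$. Its image is
\[
\Omega_n:=\{(a,b)\mid\|b\|<4,\ a-\gamma(\|b\|)\in\Omega_2\}.
\]
Consider a half-line $t\mapsto t(a,b)$, normalized by $\max\{\|a\|/4,\|b\|\}=1$. If $\|a\|=4$, it leaves and re-enters $\Omega_n$ for $t\le1$, by the planar case. If $\|b\|=1$, it is outside $\Omega_n$ at $t=2$ and inside for some $t\in\left[3,4\right[$.
\end{proof}

\section{Discussions and open problems}\label{s:open}

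Theorem~\ref{t:main} and Proposition~\ref{p:mon} describe, for all bounded planar domains, the difference between local ranges of subdifferentials and of maximally monotone operators. Both criteria assert the existence of a family of half-lines, and we give no algorithm for finding one. In dimension $n\ge3$ we have proved only that the two classes differ. Three questions remain.
\begin{enumerate}
\item Does Theorem~\ref{t:main} hold for unbounded domains? What replaces it for local ranges that are not open?
\item Which planar domains occur when the convex set $C$ is prescribed, for example as a disc?
\item In dimension $n\ge3$, which additional conditions on a ruling guarantee a convex potential?
\end{enumerate}

\end{document}
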